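\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\jx}{\langle\xi\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Robustness of Bayesian Neural Networks\\ on Curved Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian averaging has been proposed as a defence against adversarial attacks. Its theoretical basis is a theorem of Bortolussi et al.: if the data lie on a linear subspace, the posterior mean of a Gaussian process (GP) or of an infinitely wide Bayesian neural network (BNN) has zero gradient orthogonal to the data. We remove the linearity assumption. On any compact smooth manifold, for every dataset and likelihood, we prove that the orthogonal gradient is bounded in $L^2$ by the \emph{values} of the posterior mean on the manifold, however fast these oscillate. This holds for Mat\'ern priors and for infinitely wide ReLU networks of any depth with normalised inputs. For Mat\'ern priors we compute the limit of the optimal constant as the length scale shrinks, and it is proportional to the curvature. In the same limit the orthogonal gradient equals half the prediction times the mean curvature vector. Thus a local kernel does not restore the cancellation, but what remains only rescales the prediction. Finally, we prove that a margin on the manifold certifies the decision of the Mat\'ern posterior mean against all perturbations in the ambient space, up to an asymptotically optimal radius.
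\end{abstract}

\section{Introduction}

A classifier that is accurate on natural inputs can often be made to fail by a very small change of the input \cite{szegedy,goodfellow}. One explanation is geometric. Data concentrate on a manifold $\M$ of low dimension, fitting them leaves the derivatives across $\M$ undetermined, and an attacker who follows the gradient exploits this freedom \cite{khoury,anders}.

Bayesian neural networks (BNNs) average over the functions compatible with the data, so one may hope that the undetermined derivatives cancel. Bortolussi et al.\ \cite{bortolussi} proved that they do when $\M$ is a linear subspace. In that case the posterior mean $m$ of a Gaussian process (GP), or of an infinitely wide BNN, has orthogonal gradient $\nabla^\perp m=0$ on $\M$ for every dataset. Their Remark~2 suggests, without proof, that the cancellation should survive approximately on curved manifolds when the kernel is local.

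In this paper we determine what happens on curved manifolds. As in \cite{bortolussi}, our theorems hold for every dataset, in both regression and classification. To illustrate them, let $\M$ be any compact smooth manifold of dimension $k$, with largest curvature $\kappa$ and mean curvature vector $H$. Take a Mat\'ern prior of smoothness $\nu>1$ and length scale $\ell$. We show that
\begin{equation}\label{eq:intro1}
\|\nabla^\perp m\|_{L^2(\M)}\le\Lambda_\ell\|m\|_{L^2(\M)},\qquad \nu\kappa\le\lim_{\ell\to0}\Lambda_\ell\le(\nu+k-1)\kappa,
\end{equation}
where $\Lambda_\ell$ is the optimal constant, and that
\begin{equation}\label{eq:intro2}
\nabla^\perp m=\tfrac12\,mH+O\big(\ell\,\|m\|_{C^1(\M)}\big)\qquad\text{uniformly on }\M .
\end{equation}
No derivative appears on the right of \eqref{eq:intro1}, so the orthogonal gradient stays bounded even when the parallel gradient is arbitrarily large. By \eqref{eq:intro2}, it does not tend to zero as the kernel becomes local. However, the surviving term is a multiple of $m$, which suggests that leaving $\M$ changes the size of the prediction and not its sign. We prove this for perturbations of finite size.

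Our contributions are the following.
\begin{itemize}
\item An extension of the main theorem of \cite{bortolussi} to compact manifolds of any dimension and codimension, with the asymptotically sharp constant (Theorem~\ref{th:main}). Some curvature term is unavoidable, since exact cancellation forces flatness (Proposition~\ref{prop:flat}).
\item A derivative-free bound of the same kind for infinitely wide ReLU networks of any depth with the usual Gaussian priors, with an explicit correction for unnormalised inputs (Theorem~\ref{th:relu}).
\item For Mat\'ern priors, a certificate against all attacks, gradient-based or not (Theorem~\ref{th:cert}). With enough data it covers any radius below half the distance between the classes, which no classifier can exceed (Corollary~\ref{cor:opt}).
\end{itemize}

Section~\ref{sec:back} fixes the setting and lists the tools. Section~\ref{sec:orth} expresses the orthogonal gradient through two operators on $\M$. Section~\ref{sec:rob} proves the main results, first for GPs, then for ReLU networks, then for finite perturbations. Section~\ref{sec:lim} discusses their scope, and Section~\ref{sec:ex} compares them with closed-form examples.

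\subsection{Related Work}

The cancellation of gradients under the posterior was proposed in \cite{carbone} and proved for linear subspaces in \cite{bortolussi}. A related fact is that the posterior of the first-layer weights equals the prior along linear dependencies of the inputs \cite{izmailov}. Feng et al.\ \cite{feng} broke BNNs on image benchmarks without contesting this theory, which is a reason to seek guarantees beyond first order. For networks trained by gradient methods, orthogonal derivatives were analysed in \cite{he,melamed}, again on linear subspaces. The closest work that we know on curved data is that of Liu, He and Tsai \cite{liu}, on local linear regression. There the orthogonal slope contains second derivatives of the target \emph{divided} by the curvature, in contrast with \eqref{eq:intro1}.

For kernels restricted to a submanifold, accuracy on the manifold and the mapping properties of the integral operator are studied in \cite{fuselier,rosa,hangelbroek}. Curvature corrections similar to \eqref{eq:intro2} are known for Gaussian smoothings of a fixed regular density \cite{liyao,brosse}. A posterior mean instead smooths an arbitrary signed sum of atoms, and our estimates must be uniform over such sums. Nearest-neighbour rules and kernel classifiers with nonnegative weights are known to be robust on separated, densely sampled data \cite{khoury,bhattacharjee}. Theorem~\ref{th:cert} compares the posterior mean with such a rule, in the spirit of the equivalent kernel \cite{silverman}, but with a relative error bound valid at any distance from the data.

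Our method comes from potential theory. The operators of Section~\ref{sec:orth} are analogues of the single-layer and adjoint double-layer operators. For the Newtonian kernel on a hypersurface, it is classical that these have the same order \cite[Ch.~7]{taylor}. The use of the expansion of deep ReLU kernels at the diagonal follows Bietti and Bach \cite{bietti}.

\section{Background}\label{sec:back}

Unless stated otherwise, $\M\subset\R^d$ is a compact $C^\infty$ submanifold without boundary, of dimension $1\le k<d$. It need not be connected. For $x\in\M$, let $P_x$ be the orthogonal projection onto the normal space, and put $\nabla^\perp=P_x\nabla$ and $\nabla^\parallel=(I-P_x)\nabla$. The second fundamental form is given by $\II_x(e,e)=P_x\ddot c(0)$, for any curve $c$ in $\M$ with $c(0)=x$ and $\dot c(0)=e$. With $e_1,\dots,e_k$ an orthonormal basis of $T_x\M$, set
\[
H(x)=\sum_{i=1}^k\II_x(e_i,e_i),\qquad \kappa=\max_{x\in\M,\ |e|=1}|\II_x(e,e)| .
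\]
Let $X_1,\dots,X_d$ be the tangential projections of the coordinate vector fields of $\R^d$. The Laplace--Beltrami operator is $\Delta=\sum_iX_i^2$. The norms $\|\cdot\|_p$ are always taken \emph{on $\M$}, with respect to its volume measure, and $\|m\|_{C^1(\M)}=\|m\|_\infty+\|\nabla^\parallel m\|_\infty$. Constants $c,C,\ell_0>0$ may depend on $\M$ and on the shape of the kernel. They never depend on the data, and they depend on the length scale only where indicated.

\subsection{Posterior Means}

Let $z$ be a centred GP on $\R^d$ with covariance $K$, and let $X=(x_1,\dots,x_N)$ be training inputs in $\M$. We allow any likelihood that depends on $z$ through $z(X)$ and gives $z(X)$ a finite posterior mean. Noise-free observation is included. The residual $z(x)-K(x,X)K(X,X)^\dagger z(X)$ is centred and independent of $z(X)$. Hence
\begin{equation}\label{eq:mean}
m(x):=\E[z(x)\mid D_N]=\sum_{i=1}^Na_iK(x,x_i)
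\end{equation}
for some $a\in\R^N$. Likewise, the posterior expectation of the mean-square gradient of $z$, which is the quantity studied in \cite{bortolussi}, is $\nabla m$. Every sum \eqref{eq:mean} occurs: take regression with noise variance $\sigma^2$ and labels $(K(X,X)+\sigma^2I)a$.

\begin{definition}
A \emph{predictor} is a function $m(x)=\int_\M K(x,x')\,d\alpha(x')$ on $\R^d$, where $\alpha$ is a finite signed measure on $\M$. In particular, every posterior mean is a predictor.
\end{definition}

Write $\jx=(1+|\xi|^2)^{1/2}$. A smooth function $a$ belongs to $S^s$ if $|\partial_\xi^\gamma a|\le C_\gamma\jx^{s-|\gamma|}$ for all $\gamma$. If $a$ also depends on position variables and on $\ell$, we require the same of its position derivatives, uniformly in $\ell$. For a profile $g:[0,\infty)\to\R$, put
\[
G(s)=g(|s|)\quad(s\in\R^k),\qquad \Phi(\xi)=\int_{\R^k}e^{-is\cdot\xi}G(s)\,ds .
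\]
Since $\Phi$ is radial, it is also a function on each $T_x\M$. If $\Phi\in S^{-\beta}$ with $\beta>k+2$, then $g$ extends to an even $C^2$ function, so $g(|\cdot|)$ is $C^2$ in every dimension. Away from $0$ it is smooth, and it decays rapidly together with all its derivatives.

\begin{definition}\label{def:adm}
A family of covariances $K(x,x')=g(|x-x'|/\ell)$, $0<\ell\le1$, is \emph{admissible} if $\Phi\in S^{-\beta}$ and $\Phi\ge c\jx^{-\beta}$ for some $\beta>k+2$.
\end{definition}

Larger length scales can be absorbed into $g$. The main example is the Mat\'ern profile
\begin{equation}\label{eq:matern}
g_\nu(r)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-r^2/(4t)}e^{-t}t^{\nu-1}dt=\frac{2^{1-\nu}}{\Gamma(\nu)}\,r^\nu\mathsf K_\nu(r),\qquad\nu>1,
\end{equation}
where $\mathsf K_\nu$ is the modified Bessel function. Transforming under the integral gives $\Phi=\Phi(0)\jx^{-\beta}$ with $\beta=k+2\nu$. The condition $\nu>1$ is exactly what makes the GP mean-square differentiable.

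\subsection{Infinitely Wide Bayesian Neural Networks}

As in \cite{bortolussi}, we identify an infinitely wide BNN with its limiting GP \cite{lee,matthews,hron}. We consider two architectures.

The \emph{sinusoidal network} is $f(x)=\sqrt{2/n}\sum_{j=1}^nc_j\cos(w_j\cdot x/\ell+b_j)$, with independent parameters. Here $c_j$ is standard normal, $b_j$ is uniform on $[0,2\pi]$, and $w_j$ is centred normal with covariance $I/(2t_j)$ given $t_j\sim\mathrm{Gamma}(\nu,1)$. By \eqref{eq:matern}, its covariance is the Mat\'ern kernel at every width \cite{rahimi,meronen}. All results below on Mat\'ern priors are therefore results on this BNN at infinite width.

The \emph{ReLU network} has $L\ge1$ fully connected hidden layers and independent centred Gaussian parameters. The weights have variance $\sigma_w^2>0$ divided by the fan-in. The biases of layer $j$ have variance $\sigma_j^2\ge0$, with $\sigma_1>0$. The limiting covariance is $K=K_{L+1}$, where \cite{cho,lee}
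\begin{equation}\label{eq:relu}
K_1=\sigma_1^2+\frac{\sigma_w^2}{d}\,x\cdot x',\qquad
K_{j+1}=\sigma_{j+1}^2+\frac{\sigma_w^2}{2\pi}\sqrt{K_j(x,x)K_j(x',x')}\,\big(\sin\theta_j+(\pi-\theta_j)\cos\theta_j\big).
\end{equation}
Here $\theta_j\in[0,\pi)$ and $\cos\theta_j$ is the correlation of $x$ and $x'$ under $K_j$. The last bracket is a $C^1$ function of $\cos\theta_j$, with derivative $\pi-\theta_j$, so $K$ is $C^1$. We put $b=\sigma_1\sqrt d/\sigma_w$ and $\rho(x)=(|x|^2+b^2)^{1/2}$.

\subsection{Pseudodifferential Operators}

Let $\Psi^s$ be the class of semiclassical pseudodifferential operators of order $s$ on $\M$, with small parameter $\ell$. Off the diagonal, their kernels are smooth and $O(\ell^\infty)$ with all derivatives. In a chart, they have the form
\begin{equation}\label{eq:psido}
(2\pi\ell)^{-k}\int_{\R^k}e^{i(u-u')\cdot\xi/\ell}a(u,u',\xi)\,d\xi,\qquad a\in S^s .
\end{equation}
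The principal symbol is $a(u,u,\xi)$ modulo $\ell S^{s-1}$. Using the metric, we view it as a function of $x\in\M$ and $\xi\in T_x\M$. For instance, $\ell X_j$ and $-\ell^2\Delta$ have principal symbols $i\,\xi\cdot X_j$ and $|\xi|^2$. These operators act on distributions, and $\R^d$-valued operators are treated componentwise. We use the following standard facts; see \cite[Chs.~4, 9, 13, 14]{zworski}, \cite[App.~E]{dz}, \cite[Ch.~I]{shubin} and \cite[Ch.~VI]{stein}.

\begin{enumerate}[(P1)]
\item Under composition, orders add and principal symbols multiply. Transposition preserves $\Psi^s$. Every element of $S^s$ is a principal symbol, and an operator in $\Psi^s$ with zero principal symbol lies in $\ell\Psi^{s-1}$.
\item An operator in $\Psi^s$ with principal symbol at least $c\jx^s$ is invertible for $\ell\le\ell_0$, with inverse in $\Psi^{-s}$.
\item If an operator in $\Psi^0$ has a principal symbol $a$ independent of $\ell$, its norm on $L^2$ tends to $\sup|a|$ as $\ell\to0$.
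\item If $s<0$, operators in $\Psi^s$ are bounded on $L^1$ and $L^\infty$, uniformly in $\ell$. Indeed, one may assume $-k<s<0$, and the kernel is then at most $C_j\ell^{-k}r^{-k-s}(1+r)^{-j}$ for every $j$, where $r=|x-x'|/\ell$.
\item For fixed $\ell$ these are ordinary pseudodifferential operators, and those of order zero are bounded on $L^p$ for $1<p<\infty$. An operator of order $s$ is \emph{elliptic} if its principal symbol has modulus at least $c|\xi|^s$ for large $\xi$. Its null space is then a finite-dimensional space of smooth functions. If it is also symmetric and injective, it has an inverse of order $-s$.
\end{enumerate}

\section{Orthogonal Gradients on Curved Manifolds}\label{sec:orth}

We first observe that the exact conclusion of \cite{bortolussi} cannot hold on a curved manifold, even at one point.

\begin{proposition}\label{prop:flat}
Let $\M$ be any smooth submanifold, compact or not, and let $x\in\M$. Consider regression with Gaussian noise, and suppose that the posterior expected orthogonal gradient at $x$ is zero for every one-point dataset on $\M$. For a Mat\'ern GP, this implies $\M\subset x+T_x\M$. For a ReLU network with one hidden layer of any finite or infinite width, it implies $\M\subset T_x\M$.
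\end{proposition}
\begin{proof}
Let $f$ be the random function and $K$ its covariance. For $x'\in\M$, draw $y=f(x')+\epsilon$ from the prior. Then
\[
\nabla_x^\perp K(x,x')=\E[y\,\nabla^\perp f(x)]=\E\big[y\,\E[\nabla^\perp f(x)\mid y]\big]=0 .
\]
In the Mat\'ern case $g_\nu'<0$ on $(0,\infty)$, so $P_x(x-x')=0$. In the ReLU case $K=K_2$ at every width. By \eqref{eq:relu}, $\nabla_xK_2$ is a positive multiple of $(\pi-\theta_1)x'+\sin\theta_1\,\rho(x')x/\rho(x)$. Taking $x'=x$ gives $P_xx=0$. Since $\theta_1<\pi$, it follows that $P_xx'=0$ for all $x'\in\M$.
\end{proof}

\subsection{A Factorisation Property of Posterior Means}

The coefficients in \eqref{eq:mean} can be huge and of alternating sign, so bounding $\nabla^\perp m$ term by term gives nothing uniform in the data. We eliminate the coefficients instead. For a profile $g$, define operators on $\M$ by
\begin{equation}\label{eq:AB}
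\cA h(x)=\ell^{-k}\!\int_\M g\Big(\frac{|x-x'|}\ell\Big)h(x')\,dx',\qquad
\cB h(x)=\ell^{-k}\!\int_\M\nabla_x^\perp\Big[g\Big(\frac{|x-x'|}\ell\Big)\Big]h(x')\,dx' .
\end{equation}
Differentiating a kernel normally costs one order and a factor $1/\ell$. An orthogonal derivative costs neither.

\begin{lemma}\label{lem:symbols}
Suppose that $\Phi\in S^{-\beta}$ with $\beta>k+2$. Then $\cA,\cB\in\Psi^{-\beta}$, with respective principal symbols
\[
\Phi(\xi)\qquad\text{and}\qquad\tfrac12\big(\Phi(\xi)H(x)+\II_x(\xi,\nabla\Phi(\xi))\big).
\]
\end{lemma}
\begin{proof}
The rapid decay of $g$ and its derivatives gives the condition off the diagonal. Let $\varphi$ parametrise part of $\M$ by a small ball, and put $x=\varphi(u)$ and $x'=\varphi(u')$. Then $x-x'=J(u-u')$, where $J=\int_0^1D\varphi(u'+\tau(u-u'))\,d\tau$ has rank $k$. The matrix $Q=Q(u,u')=(J^TJ)^{1/2}$ is smooth and invertible. With $t=Q(u-u')$ we have exactly $|x-x'|=|t|$.

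Since $P_xD\varphi(u)=0$, Taylor's formula gives
\[
P_x(x'-x)=P_x\int_0^1(1-\tau)\,D^2\varphi(u+\tau(u'-u))[Q^{-1}t,Q^{-1}t]\,d\tau=:\tfrac12\sum_{i,j}h_{ij}(u,u')\,t_it_j ,
\]
with $h_{ij}=h_{ji}$ smooth. The columns $e_i$ of $D\varphi(u)Q(u,u)^{-1}$ form an orthonormal basis of $T_x\M$, and $h_{ij}(u,u)=\II_x(e_i,e_j)$. Put $G_{ij}(s)=-s_i\partial_jG(s)=-g'(|s|)s_is_j/|s|$. Then
\[
\nabla_x^\perp\big[g(|x-x'|/\ell)\big]=\frac{g'(|t|/\ell)}{\ell|t|}\,P_x(x-x')=\tfrac12\sum_{i,j}h_{ij}(u,u')\,G_{ij}(t/\ell).
\]
The Fourier transform of $G_{ij}$ is $\partial_i(\xi_j\Phi)=\delta_{ij}\Phi+\xi_j\partial_i\Phi$, which lies in $S^{-\beta}$. For $F=G$ or $F=G_{ij}$, Fourier inversion and a linear change of variable give
\[
\ell^{-k}F(t/\ell)=(2\pi\ell)^{-k}\int e^{i(u-u')\cdot\xi/\ell}\,\frac{\widehat F(Q^{-1}\xi)}{\det Q}\,d\xi .
\]
Since $dx'=\det Q(u',u')\,du'$, both operators have the form \eqref{eq:psido} with amplitudes in $S^{-\beta}$. On the diagonal the determinants cancel, and $Q^{-1}\xi$ is the covector $\xi$ written in the basis $(e_i)$. Summing over $i,j$ gives the stated symbols.
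\end{proof}

We state the next lemma for a general first-order expression $Dm(x)=D_0(x)m(x)+D_1(x)\nabla m(x)$, $x\in\M$, with smooth coefficients. The main case is $D=\nabla^\perp$.

\begin{lemma}\label{lem:factor}
Let $K$ be a $C^1$ covariance on $\R^d$. Let $\cA$ and $\cB$ be the operators on $\M$ with kernels $K(x,x')$ and $D_xK(x,x')$, up to a common positive factor. Suppose that both are pseudodifferential of order $-\beta$ and that $\cA$ is elliptic. Then there is an operator $\cN$ of order zero such that every predictor satisfies
\[
Dm=\cN(m|_\M).
\]
Its principal symbol is that of $\cB$ divided by that of $\cA$, and $\cN=\cB\cA^{-1}$ if $\cA$ is injective.
\end{lemma}
\begin{proof}
We may take the factor to be $1$. Let $\Pi$ be the orthogonal projection onto the null space of $\cA$. It is smoothing by (P5). If $\cA h=0$, then $U=\int_\M zh$ has variance $\int_\M h\,\cA h=0$. Hence $\int_\M K(x,x')h(x')\,dx'=\E[z(x)U]=0$ for \emph{all} $x\in\R^d$, and differentiating gives $\cB h=0$. Thus $\cB\Pi=0$.

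The operator $\cA+\Pi$ is symmetric, elliptic and injective, and $(\cA+\Pi)^{-1}\cA=I-\Pi$. So $\cN=\cB(\cA+\Pi)^{-1}$ has order zero and satisfies $\cN\cA=\cB$. For a predictor with measure $\alpha$, we have $m|_\M=\cA\alpha$ and $Dm=\cB\alpha=\cN\cA\alpha$.
\end{proof}

\section{Adversarial Robustness via Curvature Bounds}\label{sec:rob}

We can now prove the curved counterpart of Theorems~1 and~2 of \cite{bortolussi}.

\begin{theorem}\label{th:main}
Let $K(x,x')=g(|x-x'|/\ell)$ be admissible.
\begin{enumerate}[(a)]
\item For each $\ell$ there is an operator $\cN_\ell$ of order zero, depending only on $K$ and $\M$, such that every predictor satisfies $\nabla^\perp m=\cN_\ell(m|_\M)$. In particular,
\[
\|\nabla^\perp m\|_p\le C_{p,\ell}\,\|m\|_p,\qquad1<p<\infty .
\]
\item Let $\Lambda_\ell$ be the least constant such that $\|\nabla^\perp m\|_2\le\Lambda_\ell\|m\|_2$ for the posterior means of all datasets on $\M$. Then
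\[
\lim_{\ell\to0}\Lambda_\ell=\Lambda:=\sup_{x,\xi}|\mathbf n(x,\xi)|,\qquad
\mathbf n(x,\xi)=\tfrac12\big(H(x)+\II_x(\xi,\nabla\log\Phi(\xi))\big).
\]
For the Mat\'ern kernel,
\begin{equation}\label{eq:Lambda}
\Lambda=\tfrac12\max_{x,\ |e|=1}\max\big\{|H(x)|,\ |H(x)-(k+2\nu)\II_x(e,e)|\big\},\qquad\nu\kappa\le\Lambda\le(\nu+k-1)\kappa .
\end{equation}
\item For $\ell\le\ell_0$, every predictor satisfies
\[
\big\|\nabla^\perp m-\tfrac12\,mH\big\|_\infty\le C\ell\,\|m\|_{C^1(\M)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Combine Lemmas~\ref{lem:symbols} and~\ref{lem:factor} with (P5).

(b) Let $\ell\le\ell_0$. By Lemma~\ref{lem:symbols}, (P1) and (P2), the operator $\cA$ is invertible, and $\cN_\ell=\cB\cA^{-1}\in\Psi^0$ has principal symbol $\mathbf n$. The restrictions of posterior means are dense in $L^2(\M)$, because a function $h$ orthogonal to every $K(\cdot,x')$ satisfies $\cA h=0$. Hence $\Lambda_\ell$ is the norm of $\cN_\ell$ on $L^2$, and (P3) gives the limit.

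For the Mat\'ern kernel, $\mathbf n=\frac12\big(H-\beta\,\II(\xi,\xi)/\jx^2\big)$ with $\beta=k+2\nu$. Along the ray through a unit vector $e$, the vector $2\mathbf n$ runs along the segment from $H$ to $H-\beta\,\II(e,e)$. Convexity of the norm gives the formula for $\Lambda$. Completing $e=e_1$ to an orthonormal basis gives
\[
|H-\beta\,\II(e,e)|=\Big|\sum_{i\ge2}\II(e_i,e_i)-(\beta-1)\II(e,e)\Big|\le2(\nu+k-1)\kappa .
\]
Together with $|H|\le k\kappa$, this is the upper bound. Where $|\II(e,e)|=\kappa$, the left side is at least $(\beta-k)\kappa=2\nu\kappa$, which is the lower bound.

(c) Every tangent vector satisfies $\xi=\sum_j(\xi\cdot X_j)X_j$. Hence
\[
\mathbf n-\tfrac12H=\sum_{j=1}^d(i\,\xi\cdot X_j)\,r_j,\qquad r_j=\frac1{2i}\II(X_j,\nabla\log\Phi)\in S^{-1}.
\]
By (P1) there are $\cR_0,\dots,\cR_d\in\Psi^{-1}$ with $\cN_\ell=\frac12H+\ell\sum_{j\ge1}\cR_jX_j+\ell\cR_0$. Now apply (P4).
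\end{proof}

Dilating $\M$ by $1/\ell$ turns the length scale into $1$ and multiplies both $\Lambda_\ell$ and $\kappa$ by $\ell$. So (b) also describes a fixed kernel on flatter and flatter manifolds. The optimal constant then tends to the value $0$ of \cite{bortolussi}, linearly in the curvature.

The leading term in (c) rescales all outputs of a multi-output model at the same rate. Normalising the outputs therefore restores the cancellation as $\ell\to0$, on every manifold.

\begin{corollary}\label{cor:norm}
Let $\mathbf m=(m_1,\dots,m_q)$ be a vector of predictors for an admissible kernel with $\ell\le\ell_0$. At each $x\in\M$ with $\mathbf m(x)\ne0$,
\[
\Big|\nabla^\perp\frac{m_i}{|\mathbf m|}(x)\Big|\le\frac{C\ell}{|\mathbf m(x)|}\sum_{j=1}^q\|m_j\|_{C^1(\M)} .
\]
\end{corollary}
\begin{proof}
Write $\nabla^\perp m_j=\frac12m_jH+\delta_j$. The terms containing $H$ cancel in the quotient rule, leaving $\delta_i/|\mathbf m|-m_i\sum_jm_j\delta_j/|\mathbf m|^3$. Apply Theorem~\ref{th:main}(c).
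\end{proof}

Next we identify the large-data limit. Let $f^{true}\in C^\infty(\M)$, and let $x_1,x_2,\dots$ be distinct points that are dense in $\M$. Let $y_i=f^{true}(x_i)+\epsilon_i$, with independent centred Gaussian noise of variance $\sigma^2\ge0$. Let $m_N$ be the regression posterior mean after $N$ observations. For $\ell\le\ell_0$, let $m_\infty$ be the predictor with smooth density $h=\ell^{-k}\cA^{-1}f^{true}$, so that $m_\infty=f^{true}$ on $\M$.

\begin{corollary}\label{cor:limit}
Fix an admissible kernel with $\ell\le\ell_0$. In probability, $m_N\to m_\infty$ uniformly on compact subsets of $\R^d$, and $\nabla m_N(x)\to\nabla m_\infty(x)$ for each $x$. Consequently, for $x\in\M$,
\begin{equation}\label{eq:halfH}
\lim_{\ell\to0}\lim_{N\to\infty}\nabla^\perp m_N(x)=\tfrac12f^{true}(x)H(x).
\end{equation}
\end{corollary}
\begin{proof}
Work in the Gaussian Hilbert space generated by the prior process $z$ and the independent variables $\epsilon_i$. Fix $x\in\R^d$, and let $\partial$ be the identity or a first partial derivative. Put $Z=\partial z(x)$. Let $Z_N=\sum_{i\le N}c_i(z(x_i)+\epsilon_i)$ be its projection onto the span of these $N$ variables. Then $\partial m_N(x)=\sum_ic_iy_i$.

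The closed span of all the $z(x_i)+\epsilon_i$ contains each $z(x')$ with $x'\in\M$, as one sees by averaging many observations near $x'$. It therefore also contains each $\epsilon_i$. Since $Z$ is orthogonal to the noise, $Z_N$ converges to the projection $Z_\infty$ of $Z$ onto the closed span of $z|_\M$. Thus
\[
\delta_N^2:=\|Z_\infty-Z_N\|^2=\Big\|Z_\infty-\sum_ic_iz(x_i)\Big\|^2+\sigma^2\sum_ic_i^2\to0,\qquad\delta_N\le\|Z\| .
\]
Let $U=\int_\M zh$. Then $f^{true}(x_i)=\E[z(x_i)U]$ and $\partial m_\infty(x)=\E[ZU]=\E[Z_\infty U]$. Hence
\[
\partial m_N(x)-\partial m_\infty(x)=\E\Big[\Big(\sum_ic_iz(x_i)-Z_\infty\Big)U\Big]+\sum_ic_i\epsilon_i .
\]
This variable is Gaussian, with mean at most $\delta_N\|U\|$ in modulus and standard deviation at most $\delta_N$. So each of its absolute moments tends to zero and is bounded uniformly in $x$ and $N$. By dominated convergence, $\E\|m_N-m_\infty\|_{W^{1,p}}^p\to0$ on every ball. Taking $p>d$, Morrey's inequality gives uniform convergence. Finally, \eqref{eq:halfH} follows from Theorem~\ref{th:main}(c) applied to $m_\infty$.
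\end{proof}

\begin{remark}
The limit \eqref{eq:halfH} is the same for all admissible kernels and all noise levels. On a compact manifold $H$ is never identically zero, since $H=\Delta x$ and harmonic functions are locally constant. This settles the suggestion of \cite[Remark~2]{bortolussi} for admissible kernels: small curvature gives approximate cancellation, but locality of the kernel alone does not. Informally, points at distance $\ell$ leave the tangent plane by about $\kappa\ell^2$, and the derivative of the kernel multiplies this offset by $\ell^{-2}$.
\end{remark}

\subsection{Extension to ReLU Networks}

ReLU kernels are neither stationary nor local. However, Lemma~\ref{lem:factor} depends only on the singularity of the kernel at the diagonal, and this singularity is of Mat\'ern type with $\nu=3/2$.

\begin{lemma}\label{lem:cubic}
Let $g$ be smooth on $[0,\infty)$ with compact support, and suppose that $g'(0)=0$. Then $\Phi-c_k\,g'''(0)\jx^{-k-3}\in S^{-k-5}$ for some $c_k>0$ depending only on $k$.
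\end{lemma}
\begin{proof}
For an integer $j\ge1$, the profile $g_{j+1/2}$ is $e^{-r}$ times a polynomial. By the series for $\mathsf K_\nu$, its first odd Taylor term is a nonzero multiple of $r^{2j+1}$ \cite[Ch.~10]{dlmf}. In particular, $g_{3/2}=1-r^2/2+r^3/3+O(r^4)$. So there are numbers $a_1=g'''(0)/2,a_2,a_3,\dots$ such that, for every $n$, the function $g-\sum_{j\le n}a_jg_{j+1/2}$ has no odd Taylor term of degree at most $2n+1$. As a radial function on $\R^k$, this remainder is $C^{2n}$ with exponentially decaying derivatives. Its Fourier transform is therefore $O(\jx^{-2n})$, together with all its derivatives. The transform of $g_{j+1/2}$ is a positive multiple of $\jx^{-k-2j-1}$. Since $n$ is arbitrary, the claim follows.
\end{proof}

\begin{theorem}\label{th:relu}
Let $K$ be the covariance \eqref{eq:relu} of an infinitely wide ReLU network of any depth $L$, and let $1<p<\infty$.
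\begin{enumerate}[(a)]
\item Suppose that the inputs are normalised, that is, $\M$ lies in a sphere centred at the origin. Then there is an operator $\cN$ of order zero such that every predictor satisfies $\nabla^\perp m=\cN(m|_\M)$. In particular,
\[
\|\nabla^\perp m\|_p\le C_p\|m\|_p .
\]
Along normal directions tangent to the sphere, the principal symbol of $\cN$ agrees with $\frac12\big(H-(k+3)\II(\xi,\xi)/|\xi|^2\big)$, whatever the depth and the prior variances.
\item Let $\M$ be arbitrary, and suppose that $\sigma_j=0$ for $2\le j\le L$, which is no restriction if $L=1$. Then every predictor satisfies
\[
\Big\|\nabla^\perp m+\frac{x\cdot\nabla^\parallel m}{b^2+|P_xx|^2}\,P_xx\Big\|_p\le C_p\|m\|_p .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:symbols} with $\ell=1$. Each profile below is needed only on a compact interval, and we extend it smoothly with compact support. For $r=2\sin(\theta/2)\in[0,2)$, define $T(r)\ge0$ by $1-\frac12T(r)^2=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. Then $T(r)^2=r^2-\frac2\pi(\sin\theta-\theta\cos\theta)$, and $T^2/r^2$ is smooth and positive on $[0,2)$. Hence $T$ is smooth on $[0,2)$, takes values in $[0,\sqrt2)$, and satisfies
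\begin{equation}\label{eq:T}
T(r)=r-\frac{r^2}{3\pi}+O(r^3).
\end{equation}

(a) Let $|x|=|x'|=R$ and $r=|x-x'|/R\in[0,2]$. Put $q_j=K_j(x,x)$ and $\lambda_j=(1-\sigma_j^2/q_j)^{1/2}$. These are smooth functions of $R>0$, with $0<\lambda_j\le1$ and $\lambda_1<1$. The recursion \eqref{eq:relu} becomes
\[
K_j=q_j\big(1-\tfrac12r_j^2\big),\qquad r_1=\lambda_1r,\qquad r_{j+1}=\lambda_{j+1}T(r_j).
\]
So $K=g(R,r)$ with $g$ smooth on $(0,\infty)\times[0,2]$. By \eqref{eq:T} and induction, $r_{L+1}=ar-a'r^2+O(r^3)$ with $a,a'>0$. Therefore $\partial_rg(R,0)=0$ and $\partial_r^3g(R,0)>0$ for every $R$. By Lemmas~\ref{lem:cubic} and~\ref{lem:symbols}, the operator with kernel $K$ is elliptic of order $-k-3$.

Let $v$ be a normal vector with $v\perp x$. Since $v$ is tangent to the sphere, $v\cdot\nabla_xK=v\cdot\nabla_x[g(R,|x-x'|/R)]$ with $R$ held fixed. So these components of $\nabla_x^\perp K$ are covered by Lemma~\ref{lem:symbols}. The remaining normal direction is $x/R$. A reflection exchanging $x$ and $x'$, together with the symmetry of $K$, gives $K(\tau x,x')=K(x,\tau x')$. Differentiating at $\tau=1$ yields $(x/R)\cdot\nabla_xK=\frac12\partial_Rg(R,r)$. This profile again has zero $r$-derivative at $r=0$, so it defines an operator of order $-k-3$. Lemma~\ref{lem:factor} and (P5) now apply. The formula for the symbol follows because $\nabla\log\Phi=-(k+3)\xi/|\xi|^2$ up to lower order.

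(b) The map $x\mapsto\hat x=(x,b)/\rho(x)$ embeds $\M$ as a compact submanifold $\widehat\M$ of an open hemisphere in $\R^{d+1}$. In particular, $\widehat\M$ has diameter less than $2$. By \eqref{eq:relu},
\[
K(x,x')=\sigma_{L+1}^2+\rho(x)\rho(x')\,g(|\hat x-\hat x'|),\qquad g=c\,\big(1-\tfrac12(T^{\circ L})^2\big),\quad c>0 .
\]
By \eqref{eq:T}, $g'(0)=0$ and $g'''(0)>0$. Define
\[
Dm=\nabla^\perp m+b^{-2}(x\cdot\nabla m-m)\,P_xx .
\]
If $v$ is normal to $\M$ at $x$, then $\bar v=(v,-v\cdot x/b)$ is orthogonal to $(x,b)$ and to $T_x\M\times\{0\}$. So it is normal to $\widehat\M$ at $\hat x$.

Let $F\in C^1(\R^{d+1})$. The function $m=\rho(x)F(\hat x)$ is the value at $(x,b)$ of the homogeneous function $\bar m(\zeta)=|\zeta|F(\zeta/|\zeta|)$. Euler's identity gives $b\,\partial_{d+1}\bar m=m-x\cdot\nabla m$. Hence $v\cdot Dm=\bar v\cdot\nabla\bar m(x,b)=\bar v\cdot\nabla F(\hat x)$, where the last step uses $\bar v\perp(x,b)$. It follows that
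\[
v\cdot D_xK(x,x')=\rho(x')\,\bar v\cdot\nabla_{\hat x}\,g(|\hat x-\hat x'|)-b^{-2}\sigma_{L+1}^2\,v\cdot x .
\]
Thus the operators with kernels $K$ and $D_xK$ are obtained from the operators \eqref{eq:AB} of $\widehat\M$ by multiplying by smooth factors and adding smooth kernels. For $K$ the factors, which include the ratio of the two volume measures, are positive. So both operators have order $-k-3$ and the first is elliptic. Lemma~\ref{lem:factor} and (P5) give $\|Dm\|_p\le C_p\|m\|_p$. To conclude, split $x\cdot\nabla m=P_xx\cdot\nabla^\perp m+x\cdot\nabla^\parallel m$ and solve for $\nabla^\perp m$:
\[
\nabla^\perp m+\frac{x\cdot\nabla^\parallel m-m}{b^2+|P_xx|^2}\,P_xx=\big(I+b^{-2}(P_xx)(P_xx)^T\big)^{-1}Dm .\qedhere
\]
\end{proof}

\subsection{Extension to Finite Perturbations}

A statement about gradients on $\M$ does not exclude adversarial examples at a positive distance. We now control the Mat\'ern posterior mean in the whole ambient space. Throughout this subsection $g=g_\nu$ and $\beta=k+2\nu$. For $\tx\in\R^d$, let $K_{\tx}$ be the restriction of $K(\tx,\cdot)$ to $\M$. Away from $\M$ this function is exponentially small, so we need an estimate relative to its size.

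\begin{lemma}\label{lem:L1}
For each $\cR\in\Psi^{\beta-2}$ there is $C$ such that $\|\cR K_{\tx}\|_1\le C\|K_{\tx}\|_1$ for all $\ell\le\ell_0$ and all $\tx\notin\M$.
\end{lemma}
\begin{proof}
Let $n$ be the integer with $\beta-1\le n<\beta$. Let $W,W'$ denote products of at most $n$ of the operators $\ell X_i$, including the empty product. Since $\Delta=\sum X_i^2$, the operator $(1-\ell^2\Delta)^n$ is a fixed linear combination of products $W'W$. Each $\cR(1-\ell^2\Delta)^{-n}W'$ has order at most $\beta-2-n<0$. By (P4),
\[
\|\cR K_{\tx}\|_1\le C\sum_W\|WK_{\tx}\|_1 .
\]

Fix $\vartheta$ with $\max\{0,n-2\nu\}<\vartheta<k$. We claim that, for $s\in\R^d\setminus\{0\}$ and $|\gamma|\le n$,
\begin{equation}\label{eq:der}
|\partial^\gamma[g(|s|)]|\le C\big(g(|s|)+|s|^{-\vartheta}\mathbf 1_{|s|\le1}\big).
\end{equation}
For $|s|\le1$, use \eqref{eq:matern} and the bound $|\partial^\gamma e^{-|s|^2/(4t)}|\le Ct^{-|\gamma|/2}e^{-|s|^2/(8t)}\le Ct^{(\vartheta-|\gamma|)/2}|s|^{-\vartheta}$. The integral over $t$ converges because $2\nu+\vartheta>n$. For $r=|s|\ge1$, write $\partial^\gamma[g(|s|)]=\sum_{j\le|\gamma|}p_j(s)(r^{-1}\partial_r)^jg$, with polynomials $p_j$ of degree at most $j$. Then use the facts \cite[Ch.~10]{dlmf} that $(r^{-1}\partial_r)^j(r^\nu\mathsf K_\nu)=(-1)^jr^{\nu-j}\mathsf K_{\nu-j}$ and that $\mathsf K_\mu(r)\asymp r^{-1/2}e^{-r}$ on $[1,\infty)$ for each real $\mu$. This proves \eqref{eq:der}.

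By \eqref{eq:der} and the chain rule,
\[
|WK_{\tx}(x')|\le CK_{\tx}(x')+C\,(|\tx-x'|/\ell)^{-\vartheta}\,\mathbf 1_{|\tx-x'|\le\ell}.
\]
If $\tx$ is at distance more than $\ell$ from $\M$, the second term vanishes. Otherwise, let $x\in\M$ be a nearest point to $\tx$. Then $|x-x'|\le2|\tx-x'|$ for all $x'\in\M$. Since $\vartheta<k$, the second term has integral at most $C\ell^k$. On the other hand, $\|K_{\tx}\|_1\ge g(2)\,\mathrm{vol}\{x'\in\M:|x'-x|\le\ell\}\ge c\ell^k$.
\end{proof}

Define a positive weight and a probability measure on $\M$, both independent of the data, by
\[
w(\tx)=\frac{\|K_{\tx}\|_1}{\Phi(0)\,\ell^k},\qquad d\pi_{\tx}(x')=\frac{K_{\tx}(x')}{\|K_{\tx}\|_1}\,dx' .
\]
For a predictor $m$, put $\eta(m)=\ell\|m\|_\infty+\ell^2\|\Delta m\|_\infty$. This quantity involves only the restriction of $m$ to $\M$.

\begin{theorem}\label{th:cert}
For the Mat\'ern kernel there are $C$ and $\ell_0$ such that the following hold for all $\ell\le\ell_0$ and every predictor $m$.
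\begin{enumerate}[(a)]
\item For every $\tx\in\R^d$,
\[
\Big|\frac{m(\tx)}{w(\tx)}-\int_\M m\,d\pi_{\tx}\Big|\le C\eta(m).
\]
\item Let $x\in\M$ and $R>0$. Suppose that $m(x')>C\eta(m)$ for all $x'\in\M$ with $|x'-x|<R$. Then $m(\tx)>0$ for every $\tx\in\R^d$ with
\[
|\tx-x|\le R/2-(k+1)\,\ell\log(1/\ell).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The operator $\Phi(0)\cA^{-1}$ has principal symbol $\jx^\beta=1+|\xi|^2a(\xi)$, with $a\in S^{\beta-2}$. By (P1), it equals $I-\ell^2\cR\Delta+\ell\cR'$ with $\cR\in\Psi^{\beta-2}$ and $\cR'\in\Psi^{\beta-1}$. Put $\cR_1=\cR'(1-\ell^2\Delta)^{-1}$ and $\cR_2=-\cR-\ell\cR_1$. Then
\[
\Phi(0)\cA^{-1}=I+\ell\cR_1+\ell^2\cR_2\Delta,\qquad\cR_1,\cR_2\in\Psi^{\beta-2}.
\]
The measure of $m$ is $\alpha=\ell^{-k}\cA^{-1}(m|_\M)$. For $\tx\notin\M$ the function $K_{\tx}$ is smooth, and pairing it with $\alpha$ gives
\[
\Phi(0)\ell^k\,m(\tx)=\int_\M K_{\tx}\,m+\ell\int_\M(\cR_1^TK_{\tx})\,m+\ell^2\int_\M(\cR_2^TK_{\tx})\,\Delta m .
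\]
Divide by $\|K_{\tx}\|_1$ and apply Lemma~\ref{lem:L1}. The case $\tx\in\M$ follows by continuity. Call the resulting constant $C_0$.

(b) The profile $g$ is decreasing, and $g(s)\asymp s^{\nu-1/2}e^{-s}$ for $s\ge1$. Hence $g(s+\tau)\le Ce^{-\tau/2}g(s)$ for $s\ge1$ and $\tau\ge0$. Let $r=|\tx-x|$ and $F=\{x'\in\M:|x'-x|\ge R\}$. On $F$ we have $K_{\tx}\le g((R-r)/\ell)$. Integrating over the points within $\ell$ of $x$ gives $\|K_{\tx}\|_1\ge c\ell^kg(r/\ell+1)$. The two arguments differ by
\[
\tau=(R-2r)/\ell-1\ge2(k+1)\log(1/\ell)-1 .
\]
Therefore $\pi_{\tx}(F)\le C\ell^{-k}e^{-\tau/2}\le C_1\ell\le\frac12$, after decreasing $\ell_0$. Take $C=2(C_0+C_1)$ in the statement. Then
\[
\int_\M m\,d\pi_{\tx}>\tfrac12C\eta(m)-C_1\ell\|m\|_\infty\ge C_0\eta(m),
\]
and (a) gives $m(\tx)>0$.
\end{proof}

\begin{corollary}\label{cor:opt}
Let $\M$ be the disjoint union of two compact manifolds $\M_+$ and $\M_-$ at distance $R$, and let $f^{true}=\pm1$ on $\M_\pm$. Use a Mat\'ern prior and the data of Corollary~\ref{cor:limit}. Fix $r<R/2$ and then a sufficiently small $\ell$. With probability tending to one as $N\to\infty$,
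\[
\operatorname{sign}m_N(x+\delta)=f^{true}(x)\qquad\text{for all }x\in\M\text{ and all }\delta\in\R^d\text{ with }|\delta|\le r .
\]
No classifier has this property for $r=R/2$.
\end{corollary}
\begin{proof}
We have $\eta(m_\infty)=\ell$. For small $\ell$, Theorem~\ref{th:cert}(b) shows that $\pm m_\infty>0$ on the closed $r$-neighbourhood of $\M_\pm$. These neighbourhoods are compact, so Corollary~\ref{cor:limit} transfers the signs to $m_N$. For the last claim, the midpoint of a closest pair of points is at distance $R/2$ from both classes.
\end{proof}

\section{Consequences and Limitations}\label{sec:lim}

\begin{itemize}
\item The three theorems use only the form \eqref{eq:mean}. They therefore also cover approximate GP inference that preserves this form, such as the Laplace approximation or variational inference with inducing points on $\M$.
\item The constants in Theorems~\ref{th:main} and~\ref{th:cert} stay bounded when $\R^d$ is placed in larger and larger spaces, because any $\tx$ can be rotated into $\R^{d+1}$ while fixing $\M$. However, $C$ and $\ell_0$ depend on the geometry of $\M$ in a way that we have not made explicit, and Corollaries~\ref{cor:limit} and~\ref{cor:opt} give no rate in $N$.
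\item The upper bounds concern infinite width. Theorem~\ref{th:cert} is proved for Mat\'ern priors and not for ReLU networks, so it does not conflict with the attacks in \cite{feng}.
\item The certificate concerns the sign of the exact posterior mean. The weight $w$ decays exponentially away from $\M$, so decisions there are correct but have low confidence, and a small Monte Carlo ensemble need not reproduce them.
\item Definition~\ref{def:adm} excludes some kernels allowed in \cite{bortolussi}. The second example below shows that a restriction is necessary.
\end{itemize}

\section{Closed-Form Examples}\label{sec:ex}

\subsection{The Mean Curvature Law on a Sphere}

Let $\M\subset\R^3$ be the sphere of radius $R$, and let $\alpha$ be uniform. At radius $\varrho$ the predictor is proportional to $\lambda(\varrho,R)=\int_{|\omega'|=1}g(|\varrho\omega-R\omega'|/\ell)\,d\omega'$, where $\omega$ is any unit vector. This function is symmetric in $\varrho$ and $R$, and $\lambda(R,R)=2\pi\ell^2R^{-2}\int_0^{2R/\ell}g(r)r\,dr$. Hence, on $\M$,
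\[
\frac{\partial_\varrho m}{m}=\frac12\frac{d}{dR}\log\lambda(R,R)=-\frac1R+\frac{2R\,g(2R/\ell)}{\ell^2\int_0^{2R/\ell}g(r)r\,dr}.
\]
The last term tends to zero with $\ell$, and $-1/R$ is the outward component of $H/2$. This agrees with Theorem~\ref{th:main}(c).

\subsection{Failure for the Squared Exponential Kernel}

Let $g(r)=e^{-r^2/2}$, let $\M$ be the unit circle, and let $\alpha$ have density $\cos j\theta$. In polar coordinates,
\[
m(\varrho,\theta)=2\pi e^{-(\varrho^2+1)/(2\ell^2)}\,\mathsf I_j(\varrho/\ell^2)\cos j\theta .
\]
The power series of the modified Bessel function $\mathsf I_j$ gives $s\,\mathsf I_j'(s)\ge j\,\mathsf I_j(s)$. Hence $\|\nabla^\perp m\|_2\ge(j-\ell^{-2})\|m\|_2$, while $\|\nabla^\parallel m\|_2=j\|m\|_2$. The Riemann sums for $m$ are posterior means and converge to it locally in $C^1$. So $\Lambda_\ell=\infty$ for every $\ell$. This kernel gives perfect cancellation on a line. On a circle, at high frequency, its orthogonal gradient is as large as its parallel one.

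\section{Conclusions}

The cancellation found in \cite{bortolussi} is the flat case of a relation between the orthogonal gradient of the posterior mean and the second fundamental form of the data manifold. Unlike the flat case, this relation depends on the prior: it holds for Mat\'ern and ReLU kernels and fails for the squared exponential. For Mat\'ern priors, a margin on the manifold also yields robustness in the ambient space up to an asymptotically optimal radius. It remains open whether ReLU networks admit such a certificate, and whether bounds uniform in the data hold on curved manifolds at finite width.

\end{document}
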